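# Limits of consistent variable selection in normal multivariate linear regression when the numbers of variables nearly exhaust the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable selection in a normal multivariate linear regression with $n$ observations, $p$ responses and $k$ explanatory variables. The error covariance matrix and the number of true variables are unknown and unrestricted. Oda and Yanagihara (2019) proved that a kick-one-out method is consistent if $(p+k)/n$ has a limit below one and every true variable has non-centrality at least of order $n$. We ask how small $N=n-p-k+1\ge1$ may be when $k\to\infty$.

If $\min(p,N)/\log k\to\infty$, the smallest non-centrality that permits consistent selection for all designs is asymptotic to
$$\max\Big\{4\sqrt{p\log k},\ 2\sqrt{p(1+p/N)}\Big(\sqrt{\log k}+\sqrt{\log\min(N,k)}\Big)\Big\}.$$
A one-pass deletion method attains this value, and for orthogonal designs no method improves on it. The best-tuned kick-one-out method can require twice as much. If $p$ is of order $n$, every non-centrality of order $n$ suffices if and only if $N/\log k\to\infty$. If $p(\log\log k)^2=o(n)$, it suffices even when $N=1$.

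## 1 Introduction

Multivariate linear regression describes several responses by a common set of explanatory variables. Let $\boldsymbol Y$ be an $n\times p$ matrix of responses, and let $\boldsymbol X=(\boldsymbol x_1,\dots,\boldsymbol x_k)$ be a non-stochastic $n\times k$ matrix of rank $k$. We consider the model
$$\boldsymbol Y\sim N_{n\times p}(\boldsymbol X\boldsymbol\Theta,\boldsymbol\Sigma\otimes\boldsymbol I_n),\qquad \boldsymbol\Theta=(\boldsymbol\theta_1,\dots,\boldsymbol\theta_k)',$$
where $\boldsymbol\Sigma$ is an arbitrary unknown positive definite matrix. The task is to identify the true subset $j_*=\{\ell:\boldsymbol\theta_\ell\ne\boldsymbol0\}$ of $\omega=\{1,\dots,k\}$. Throughout, $k\ge3$ and $N=n-p-k+1\ge1$, so the residual covariance matrix of the full model is invertible.

When $k$ is large, comparing all subsets is too expensive. The kick-one-out method of Zhao *et al.* (1986) and Nishii *et al.* (1988) makes only $k$ comparisons: a variable is kept if dropping it from the full model increases a criterion. Oda and Yanagihara (2019) called this the ZKB selection method and combined it with a generalized $C_p$ criterion. They proved consistency when $(p+k)/n\to c<1$ and each true variable has a non-centrality parameter at least of order $n$.

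Bai *et al.* (2018, 2026) obtained strong consistency without normality, also for $c<1$. Sakurai *et al.* (2025) gave a threshold free of unknown quantities. Oda (2020) allowed $p>n$ under conditions on $\boldsymbol\Sigma$. The closest lower bounds are those of Butucea *et al.* (2023) for group selection in a Gaussian sequence model, which corresponds to an orthogonal design with known $\boldsymbol\Sigma$. We know of no published lower bound that accounts for an unknown $\boldsymbol\Sigma$ when $(p+k)/n\to1$.

The condition $c<1$ requires $N$ to be a fixed fraction of $n$. This paper examines how far that requirement can be relaxed, and how much signal the relaxation costs. Our main asymptotic framework is
$$k\to\infty,\qquad \frac{\min(p,N)}{\log k}\to\infty, \tag{1}$$
which allows $(p+k)/n\to1$. We obtain the following results.

- Under (1), we find the necessary and sufficient non-centrality, with its constant, in the worst case over designs. A method that makes $k$ comparisons attains it.
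- Under (1), the ZKB method with the best penalty is optimal when $c<1$. It loses a factor of up to two when $c=1$.
- If $k\to\infty$ and $p$ is of order $n$, the signal assumption of Oda and Yanagihara suffices exactly when $N/\log k\to\infty$.
- If $N\le\log k$, $k$ is large and $p$ exceeds a large multiple of $\log k$, the non-centrality needed for a fixed small error probability lies between the orders $p$ and $p\{1+\log(N^{-1}\log k)\}^2$. For $N=o(\log k)$, the ZKB method needs at least the order $pN^{-1}\log k$.

We do not close the gap in the last item, which is at most of order $(\log\log k)^2$.

The rest of the paper is arranged as follows. Section 2 fixes notation. Section 3 presents the methods and the bounds, and Section 4 works out examples. Proofs are collected in the Appendix.

## 2 Preliminaries

For $j\subset\omega$, let $\boldsymbol P_j$ be the projection onto the span of $\{\boldsymbol x_\ell:\ell\in j\}$, and put $\boldsymbol W_j=\boldsymbol Y'(\boldsymbol I_n-\boldsymbol P_j)\boldsymbol Y$. For $\ell\in j$, let $\boldsymbol a$ be the unit vector in the direction of $(\boldsymbol I_n-\boldsymbol P_{j\setminus\{\ell\}})\boldsymbol x_\ell$, and define
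$$T(\ell,j)=\boldsymbol y'\boldsymbol W_j^{-1}\boldsymbol y,\qquad \boldsymbol y=\boldsymbol Y'\boldsymbol a. \tag{2}$$
The ZKB method based on the generalized $C_p$ criterion with penalty $\alpha$ selects
$$\hat j_\alpha=\{\ell\in\omega:(n-k)T(\ell,\omega)>p\alpha\}.$$
Kick-one-out methods based on AIC or BIC also have this form.

The non-centrality parameter of variable $\ell$ is
$$\delta_\ell=\|(\boldsymbol I_n-\boldsymbol P_{\omega\setminus\{\ell\}})\boldsymbol x_\ell\|^2\,\boldsymbol\theta_\ell'\boldsymbol\Sigma^{-1}\boldsymbol\theta_\ell .$$
For a selection method $\hat j$, which may be randomized, define the risk
$$R(\hat j;\boldsymbol X,\delta)=\sup\{P(\hat j\ne j_*):\ (\boldsymbol\Theta,\boldsymbol\Sigma)\text{ such that }\delta_\ell\ge\delta\text{ for all }\ell\in j_*\}.$$
We use the signal assumption of Oda and Yanagihara (2019), read uniformly in $\ell$, and keep their label.

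**Assumption A2.** There is a constant $\tau>0$ such that $\delta_\ell\ge\tau n$ for all $\ell\in j_*$.

Given a sequence $(n,p,k)$, we say that *A2 suffices* if some method satisfies $\sup_{\boldsymbol X}R(\hat j;\boldsymbol X,\tau n)\to0$ for every $\tau>0$. A design is called *orthogonal* if $\boldsymbol X'\boldsymbol X$ is diagonal.

We use the following standard facts. For (F1)–(F3), see Muirhead (1982, chaps 2–3).

- **(F1)** If $\boldsymbol W\sim W_p(m,\boldsymbol I_p)$ with $m\ge p$, and $\boldsymbol y\neq\boldsymbol 0$ is independent of $\boldsymbol W$, then $\|\boldsymbol y\|^2/\boldsymbol y'\boldsymbol W^{-1}\boldsymbol y\sim\chi^2(m-p+1)$, independently of $\boldsymbol y$.
- **(F2)** If $\boldsymbol G$ is an $m\times p$ standard normal matrix with $m\ge p$, its *frame* $\boldsymbol G(\boldsymbol G'\boldsymbol G)^{-1/2}$ is independent of $\boldsymbol G'\boldsymbol G$. The law of the frame is invariant under right multiplication by orthogonal matrices.
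- **(F3)** The lower triangular Cholesky factor $\boldsymbol L$ of a $W_p(m,\boldsymbol I_p)$ matrix has independent entries, with $L_{aa}^2\sim\chi^2(m-a+1)$ and $N(0,1)$ entries below the diagonal.
- **(F4)** We have $P\{\chi^2(m)>2m+3x\}\le e^{-x}$ (Laurent and Massart, 2000). Chernoff's bound gives $P\{\chi^2(m)<m/A\}\le(e/A)^{m/2}$ for $A\ge1$. The spectral norm of an $m\times d$ standard normal matrix exceeds $\sqrt m+\sqrt d+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001).

Let $\mathcal F(M;d)$ be the law of $u/v$ for independent $u\sim\chi^2(p;d)$ and $v\sim\chi^2(M)$, and write $\mathcal F(M)=\mathcal F(M;0)$. If $j\supset j_*$ is a fixed set with $k-t$ elements, then $\boldsymbol y$ and $\boldsymbol W_j$ in (2) are independent, and (F1) gives
$$T(\ell,j)\sim\mathcal F(N+t;d),\qquad d=0\ \ (\ell\notin j_*),\qquad d\ge\delta_\ell\ \ (\ell\in j_*). \tag{3}$$
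The inequality holds because the residual of $\boldsymbol x_\ell$ cannot become shorter when other columns are removed.

## 3 Main Results

### 3.1 Proposed Selection Method

By (3), each correct deletion adds one degree of freedom. The ZKB method does not use this gain, because it always returns to the full model. We instead delete variables permanently.

**Definition 3.1.** *Let $c_t$ be the upper $\{(t+1)(\log k)^2\}^{-1}$ point of $\mathcal F(N+t)$. Start from $j=\omega$. For $\ell=1,\dots,k$ in turn, delete $\ell$ from $j$ if*
$$T(\ell,j)\le c_t,\qquad t=k-\#(j).$$
*The final set is denoted by $\hat j_{\rm seq}$.*

The method has no tuning parameter. Its level is lowered only after a deletion, a device also used in adaptive online testing (Tian and Ramdas, 2021).

A deletion changes the inverse Gram matrix of the retained columns, the least squares estimator and $\boldsymbol W_j^{-1}$ by rank-one updates. Hence the total cost is $O(n(p+k)^2)$ operations, the same order as for the ZKB method.

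The fixed order of the variables reduces the analysis to non-random models.

**Lemma 3.1.** *Put $j_\ell=j_*\cup\{\ell,\dots,k\}$ and $t_\ell=k-\#(j_\ell)$. Suppose that, for every $\ell$, a deletion rule applied to $(\ell,j_\ell)$ deletes $\ell$ exactly when $\ell\notin j_*$. Then the one-pass method with that rule selects $j_*$.*

Indeed, by induction the current model at step $\ell$ is $j_\ell$. Note also that $t_\ell$ determines $j_\ell$, and that different spurious variables have different values of $t_\ell$.

### 3.2 The Exact Threshold

Define
$$\delta_*=\max\Big\{4\sqrt{p\log k},\ 2\sqrt{p(1+p/N)}\Big(\sqrt{\log k}+\sqrt{\log\min(N,k)}\Big)\Big\}. \tag{4}$$
The proposed method is consistent above this value (the proof is in Appendix A).

**Theorem 3.1.** *Under* (1)*, for every fixed $\varepsilon>0$,*
$$\sup_{\boldsymbol X}R(\hat j_{\rm seq};\boldsymbol X,(1+\varepsilon)\delta_*)\to0 .$$

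A matching lower bound has to overcome a conflict. The term $\sqrt{\log k}$ requires very many weak true variables. However, a weak variable is almost an extra residual observation, and many of them might be used to estimate $\boldsymbol\Sigma$ with far more than $N$ spare degrees of freedom. The following prior rules this out, because the signals and the errors have covariance matrices that sum to $\boldsymbol I_p$ (the proof is in Appendix B).

**Lemma 3.2.** *Let $\boldsymbol X$ be orthogonal, let $j\subset\omega$ have $k-t$ elements, and put $M=N+t$. For every integer $1\le r<M$, there is a probability distribution $\pi_j$ of $(\boldsymbol\Theta,\boldsymbol\Sigma)$ with the following properties.*

(i) *Almost surely $j_*=j$. Each $\delta_\ell$ with $\ell\in j$ is distributed as $\chi^2(p)\chi^2(r)/\chi^2(M-r)$, with independent factors.*

(ii) *The marginal density of $\boldsymbol Y$ is*
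$$b\,|\boldsymbol W_j|^{-r/2}\exp\{-\mathrm{tr}(\boldsymbol Y'\boldsymbol Y)/2\}, \tag{5}$$
*where $b$ depends only on $(n,p,k,t,r)$.*

The prior of $\boldsymbol\Sigma$ is a singular multivariate beta distribution (Uhlig, 1994). For a single response, Bayes factors that are powers of the residual sum of squares appear in Maruyama and George (2011).

By (5), minimizing $|\boldsymbol W_j|$ over subsets of the true size is exactly a Bayes rule. Showing that this rule fails gives the lower bound (the proof is in Appendix C).

**Theorem 3.2.** *Suppose that* (1) *holds and $\boldsymbol X$ is orthogonal. For every fixed $\varepsilon\in(0,1)$,*
$$\inf_{\hat j}R(\hat j;\boldsymbol X,(1-\varepsilon)\delta_*)\to1,$$
*where the infimum is over all methods, regardless of their computational cost.*

The term $\log\min(N,k)$ in (4) counts the spurious variables in a hardest model. A model with many more than $N$ of them is easier, as far as $\boldsymbol\Sigma$ is concerned, because deleting them restores degrees of freedom.

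### 3.3 Limit of the ZKB Selection Method

Put $\delta_{\rm Z}=4\sqrt{p(1+p/N)\log k}$, so that $\delta_*\le\delta_{\rm Z}\le2\delta_*$. The next theorem shows what can be achieved by tuning $\alpha$ (the proof is in Appendix D).

**Theorem 3.3.** *Fix $\varepsilon\in(0,1)$, and let $\alpha$ be non-random.*

(i) *Under* (1)*, some sequence $\alpha$ gives $\sup_{\boldsymbol X}R(\hat j_\alpha;\boldsymbol X,(1+\varepsilon)\delta_{\rm Z})\to0$.*

(ii) *Under* (1)*, for orthogonal $\boldsymbol X$, every sequence $\alpha$ gives $R(\hat j_\alpha;\boldsymbol X,(1-\varepsilon)\delta_{\rm Z})\to1$.*

(iii) *If $N=o(\log k)$, $0<\delta=o(pN^{-1}\log k)$ and $\boldsymbol X$ is orthogonal, every sequence $\alpha$ gives $R(\hat j_\alpha;\boldsymbol X,\delta)\to1$.*

### 3.4 Extension to Very Few Degrees of Freedom

When $N$ is smaller than $\log k$, we gain further degrees of freedom by setting responses aside. Let $T_a(\ell,j)$ be the statistic (2) computed from the first $a$ columns of $\boldsymbol Y$, and put $n_a=n-\#(j)-a+1$.

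**Definition 3.2.** *Let $A\ge11$ and $\kappa=2p+6\log k$. Run the one-pass method of Definition* 3.1*, but delete $\ell$ if*
$$\max_{1\le a\le p}n_aT_a(\ell,j)\le A\kappa . \tag{6}$$
*The final set is denoted by $\hat j_{{\rm step},A}$.*

These are the nested statistics of the step-down procedure of Roy (1958). As in James and Stein (1961), we give up invariance under the full linear group and keep only triangular invariance. All $T_a$ come from one Cholesky factor, so the order of the cost is unchanged. The following bounds are non-asymptotic (the proof is in Appendix E).

**Theorem 3.4.** *Put $D=1+\max\{0,\log_2(N^{-1}\log k)\}$.*

(i) *For every design and every $N\ge1$, if $\delta>36A^2D^2\kappa$, then*
$$R(\hat j_{{\rm step},A};\boldsymbol X,\delta)\le 3/k+5(e/A)^{N/2}.$$

(ii) *There are absolute constants $K,c_0>0$ with the following property. If $k\ge K$, $p\ge K\log k$, $\boldsymbol X$ is orthogonal and $\delta\le c_0\,p\min\{1,(N^{-1}\log k)^{1/2}\}$, then every method has risk at least $1/2$.*

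We can now say how far the condition $c<1$ can be relaxed under Assumption A2 (the proof is in Appendix F).

**Corollary 3.1.** *Let $k\to\infty$.*

(i) *If $\liminf p/n>0$, then A2 suffices if and only if $N/\log k\to\infty$.*

(ii) *If $pD^2=o(n)$, then A2 suffices. In particular, it suffices for every $N\ge1$ when $p(\log\log k)^2=o(n)$.*

## 4 Examples

Table 1 evaluates the theorems when both $p$ and $k$ are of order $n$. Its entries are asymptotic values, not simulation results.

Table 1: Non-centrality needed for consistency over all designs

| $N$ | Optimal method | Best ZKB method | Ratio |
|---|---|---|---|
| of order $n$ | $4\sqrt{p(1+p/N)\log n}$ | $4\sqrt{p(1+p/N)\log n}$ | $1$ |
| $n^\beta$, $0<\beta<1$ | $2(1+\sqrt\beta)\,p\sqrt{N^{-1}\log n}$ | $4p\sqrt{N^{-1}\log n}$ | $2/(1+\sqrt\beta)$ |
| $(\log n)^2$ | $2p/\sqrt{\log n}$ | $4p/\sqrt{\log n}$ | $2$ |

For bounded $N$, the difference is no longer a constant factor. Take $N=5$, the smallest value allowed by Oda and Yanagihara (2019), and $p=\lfloor n/\sqrt{\log n}\rfloor$. By Theorem 3.4(i), the method of Definition 3.2 with $A=11+\log\log n$ is consistent under Assumption A2 for every design. By Theorem 3.3(iii), the risk of the ZKB method at $\delta=\tau n$ tends to one for orthogonal designs, for every $\tau$ and every penalty.

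# Appendix

Under (1), for $M/\log k\to\infty$, write
$$\rho_M=2\sqrt{(p^{-1}+M^{-1})\log k},\qquad Z_M(T)=\frac{MT/p-1}{\rho_M}.$$
Then $\rho_M\to0$ and $M\rho_M/\log k\to\infty$. If $r/(M\rho_M)\to w\in[0,\infty)$, direct expansion gives
$$Z_M(T)=Z_{M-r}(T)+w+o(1), \tag{7}$$
uniformly over values of $T$ for which $Z_{M-r}(T)$ lies in a bounded set.

## A Proof of Theorem 3.1

We need a moderate deviation estimate (the proof is in Appendix G).

**Lemma A.1.** *Suppose that $k\to\infty$, $\min(p,M)/\log k\to\infty$ and $d/(p\rho_M)\to w\in[0,\infty)$. If $T\sim\mathcal F(M;d)$ and $x>0$ is fixed, then*
$$P\{Z_M(T)>w+x\}=k^{-x^2+o(1)},\qquad P\{Z_M(T)<w-x\}=k^{-x^2+o(1)}.$$

The lemma holds along arbitrary sequences, and the probabilities are monotone in $x$. It therefore holds uniformly in $M\ge N$, in bounded $w=d/(p\rho_M)$, and in $x$ in compact subsets of $(0,\infty)$.

For $0\le t<k$, put $x_t=\{\log(t+1)/\log k\}^{1/2}$ and
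$$\Delta_t=p\rho_{N+t}(1+x_t)=2\sqrt{p\{1+p/(N+t)\}}\Big(\sqrt{\log k}+\sqrt{\log(t+1)}\Big).$$
We first check that
$$\max_t\Delta_t\le(1+o(1))\delta_*. \tag{A.1}$$
There are three cases.

- If $t+1\le N(\log k)^2$, then $\log(t+1)\le\log\min(N,k)+2\log\log k$. So $\Delta_t$ is at most $1+o(1)$ times the second term of (4).
- If $t+1>N(\log k)^2$ and $p/N\le\log k$, then $p/(N+t)\le1/\log k$. So $\Delta_t$ is at most $1+o(1)$ times the first term.
- If $t+1>N(\log k)^2$ and $p/N>\log k$, then $1+p/(N+t)\le p/(4N)$ for large $k$. So $\Delta_t$ is at most the second term.

Now apply Lemma 3.1. By (3), the probability that the rule keeps some spurious $\ell$ at $(\ell,j_\ell)$ is at most
$$\sum_{t=0}^{k-1}\frac1{(t+1)(\log k)^2}\to0 .$$

For true variables, put $\gamma=\varepsilon/3$. For large $k$ and all $t$, Lemma A.1 shows that $\mathcal F(N+t)$ gives the event $\{Z_{N+t}>x_t+\gamma\}$ probability at most $(t+1)^{-1}k^{-\gamma^2/2}$. Hence $Z_{N+t}(c_t)\le x_t+\gamma$.

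Put $d_t=p\rho_{N+t}(1+x_t+2\gamma)$. By (A.1), $d_t\le(1+\varepsilon)\delta_*$ for large $k$. The law $\mathcal F(M;d)$ is stochastically increasing in $d$. Thus (3) and Lemma A.1 with $d=d_{t_\ell}$ give, for $\ell\in j_*$,
$$P\{T(\ell,j_\ell)\le c_{t_\ell}\}\le k^{-(1+\gamma)^2+o(1)}.$$
The sum over $\ell\in j_*$ tends to zero. None of these bounds depends on $\boldsymbol X$, $\boldsymbol\Theta$ or $\boldsymbol\Sigma$. □

## B Proof of Lemma 3.2

After a rotation of $\mathbb R^n$, the rows of $\boldsymbol Y$ are independent vectors $\boldsymbol z_i\sim N_p(\boldsymbol\mu_i,\boldsymbol\Sigma)$. Here $\boldsymbol\mu_\ell=\|\boldsymbol x_\ell\|\boldsymbol\theta_\ell$ for $\ell\le k$ and $\boldsymbol\mu_i=\boldsymbol0$ for $i>k$. In these coordinates,
$$\delta_\ell=\boldsymbol\mu_\ell'\boldsymbol\Sigma^{-1}\boldsymbol\mu_\ell,\qquad \boldsymbol W_j=\sum_{i\le n,\ i\notin j}\boldsymbol z_i\boldsymbol z_i' .$$
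The sum has $m=n-k+t=p+M-1$ terms, and $m-r\ge p$.

Let $\boldsymbol S\sim W_p(m-r,\boldsymbol I_p)$, let $\boldsymbol G$ be an independent $p\times r$ standard normal matrix, and put $\boldsymbol B=\boldsymbol S^{-1/2}\boldsymbol G$. The density of $\boldsymbol B$ is proportional to
$$\int|\boldsymbol S|^{(m-p-1)/2}\exp[-\mathrm{tr}\{\boldsymbol S(\boldsymbol I_p+\boldsymbol B\boldsymbol B')\}/2]\,d\boldsymbol S\ \propto\ |\boldsymbol I_p+\boldsymbol B\boldsymbol B'|^{-m/2}. \tag{B.1}$$
With further independent vectors $\boldsymbol g_\ell\sim N_p(\boldsymbol0,\boldsymbol I_p)$, define $\pi_j$ by
$$\boldsymbol\Sigma=(\boldsymbol I_p+\boldsymbol B\boldsymbol B')^{-1},\qquad \boldsymbol\mu_\ell=(\boldsymbol I_p-\boldsymbol\Sigma)^{1/2}\boldsymbol g_\ell\ \ (\ell\in j),\qquad \boldsymbol\mu_\ell=\boldsymbol0\ \ (\ell\notin j).$$

For $\ell\in j$, we have $\delta_\ell=\boldsymbol g_\ell'(\boldsymbol\Sigma^{-1}-\boldsymbol I_p)\boldsymbol g_\ell=\|\boldsymbol G'\boldsymbol S^{-1/2}\boldsymbol g_\ell\|^2$. This is $\boldsymbol g_\ell'\boldsymbol S^{-1}\boldsymbol g_\ell$ times an independent $\chi^2(r)$ variable, so (i) follows from (F1).

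Given $\boldsymbol B$, the rows are independent. They have law $N_p(\boldsymbol0,\boldsymbol I_p)$ for $i\in j$ and $N_p(\boldsymbol0,\boldsymbol\Sigma)$ otherwise. Their joint density is
$$(2\pi)^{-np/2}|\boldsymbol I_p+\boldsymbol B\boldsymbol B'|^{m/2}\exp\{-\mathrm{tr}(\boldsymbol Y'\boldsymbol Y)/2-\mathrm{tr}(\boldsymbol B'\boldsymbol W_j\boldsymbol B)/2\}.$$
The determinant cancels against (B.1). The remaining Gaussian integral over $\boldsymbol B$ equals $(2\pi)^{pr/2}|\boldsymbol W_j|^{-r/2}$, which proves (ii). □

## C Proof of Theorem 3.2

The statistics are dependent, and there may be far more of them than spare degrees of freedom. The next lemma shows that, to first order, their extremes behave as in the independent case (the proof is in Appendix H).

**Lemma C.1.** *Suppose that $k\to\infty$, $\min(p,M)/\log k\to\infty$ and $\log q/\log k\to x^2$, where $x\in[0,1]$. Let $\boldsymbol z_1,\boldsymbol z_2,\dots$ be independent $N_p(\boldsymbol0,\boldsymbol I_p)$ vectors.*

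(i) *Let $\boldsymbol W\sim W_p(p+M-1,\boldsymbol I_p)$ be independent of them, and put $U_i=\boldsymbol z_i'\boldsymbol W^{-1}\boldsymbol z_i$. Then $\max_{i\le q}Z_M(U_i)\to x$ and $\min_{i\le q}Z_M(U_i)\to-x$ in probability.*

(ii) *Let $q\le p+M$ and $V_i=\boldsymbol z_i'(\sum_{l\le p+M,\,l\ne i}\boldsymbol z_l\boldsymbol z_l')^{-1}\boldsymbol z_i$. Then $\max_{i\le q}Z_M(V_i)\to x$ in probability.*

We also record an identity. Suppose that $\boldsymbol W-\boldsymbol v\boldsymbol v'$ is positive definite. Put $\boldsymbol h=\boldsymbol W^{-1/2}\boldsymbol v$, and let $\zeta$ be the squared cosine of the angle between $\boldsymbol h$ and $\boldsymbol W^{-1/2}\boldsymbol z$. The Sherman–Morrison formula gives
$$V:=\boldsymbol v'(\boldsymbol W-\boldsymbol v\boldsymbol v')^{-1}\boldsymbol v=\frac{\|\boldsymbol h\|^2}{1-\|\boldsymbol h\|^2},\qquad \boldsymbol z'(\boldsymbol W-\boldsymbol v\boldsymbol v')^{-1}\boldsymbol z=(\boldsymbol z'\boldsymbol W^{-1}\boldsymbol z)(1+V\zeta). \tag{C.1}$$

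*Step 1: the true variables.* Let $0\le t\le k/2$, $M=N+t$ and $\#(j)=k-t$. Fix $w>0$, and use $\pi_j$ with $r=\lfloor wM\rho_M\rfloor$. Then $r/M\to0$ and $r/\log k\to\infty$.

The three chi-square variables in Lemma 3.2(i) have degrees of freedom much larger than $\log k$. Each is therefore within any fixed relative error of its mean, except with probability $o(1/k)$. Hence
$$\min_{i\in j}\delta_i/(p\rho_M)\to w\quad\text{in probability}. \tag{C.2}$$

The density (5) is a standard normal density multiplied by a function of $\boldsymbol W_j$. By (F2) and the form of the Wishart density, the following three objects are independent under (5):

- the rows $\boldsymbol z_i$ $(i\in j)$, which are independent standard normal vectors;
- the matrix $\boldsymbol W_j\sim W_p(p+M-r-1,\boldsymbol I_p)$;
- the frame $\boldsymbol H$ of the other $p+M-1$ rows, which has the law of the frame of a standard normal matrix.

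Put $U_i=\boldsymbol z_i'\boldsymbol W_j^{-1}\boldsymbol z_i$ for $i\in j$. Lemma C.1(i), with $M-r$ in place of $M$, and (7) give
$$\min_{i\in j}Z_M(U_i)\to w-1\quad\text{in probability}. \tag{C.3}$$

*Step 2: choice of $t$.* Take $t=\lfloor k/2\rfloor$ if the first term in (4) is the larger one, and $t=\lceil\min(N,k)/\log k\rceil$ otherwise. In the second case, $t=o(N)$ and $\log t\ge\log\min(N,k)-\log\log k$.

It is enough to argue along subsequences on which $\log t/\log k\to x^2$ for some $x\in[0,1]$. In both cases,
$$p\rho_M(1+x)\ge(1-o(1))\delta_* .$$
Set $w=(1-\varepsilon/2)(1+x)$. By (C.2), with prior probability tending to one, every true variable has non-centrality at least $(1-\varepsilon)\delta_*$.

*Step 3: failure of the Bayes rule.* Draw $j$ uniformly from the subsets of size $k-t$, and then draw the parameters from $\pi_j$. By (5), the probability of recovering $j$ is maximized by the rule that minimizes $|\boldsymbol W_j|$ over these subsets. We show that a single exchange improves on the true subset.

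For $\ell\in\omega\setminus j$, put $V_\ell=\boldsymbol z_\ell'(\boldsymbol W_j-\boldsymbol z_\ell\boldsymbol z_\ell')^{-1}\boldsymbol z_\ell$. By (C.1), these are functions of the row norms of $\boldsymbol H$. Lemma C.1(ii), with $M-1$ in place of $M$, and (7) therefore give
$$\max_{\ell\in\omega\setminus j}Z_M(V_\ell)\to x\quad\text{in probability}. \tag{C.4}$$

Let $\ell$ attain this maximum, and let $i$ attain the minimum in (C.3). Apply (C.1) with $\boldsymbol W=\boldsymbol W_j$, $\boldsymbol v=\boldsymbol z_\ell$ and $\boldsymbol z=\boldsymbol z_i$. The index $\ell$ depends only on the row norms of $\boldsymbol H$. By (F2), the direction of its row is thus uniform and independent of $\boldsymbol W_j^{-1/2}\boldsymbol z_i$. It follows that $E[\zeta]=1/p$, and so $V_\ell\zeta=O_P(1/M)=o_P(\rho_M)$. Consequently,
$$Z_M\{U_i(1+V_\ell\zeta)\}\to w-1\le x-\varepsilon/2\quad\text{in probability}.$$

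Together with (C.4), this shows that $U_i(1+V_\ell\zeta)<V_\ell$ with probability tending to one. On that event, the set $\tilde j=(j\setminus\{i\})\cup\{\ell\}$ satisfies
$$\frac{|\boldsymbol W_{\tilde j}|}{|\boldsymbol W_j|}=\frac{1+U_i(1+V_\ell\zeta)}{1+V_\ell}<1 .$$
Hence the largest possible average probability of correct selection tends to zero. By Step 2, the prior mass of the parameter class tends to one, and the theorem follows. □

## D Proof of Theorem 3.3

Note that $\delta_{\rm Z}=2p\rho_N$. Put $z=Z_N\{p\alpha/(n-k)\}$, so that $\hat j_\alpha$ keeps $\ell$ exactly when $Z_N\{T(\ell,\omega)\}>z$.

(i) Choose $\alpha$ so that $z=1+\varepsilon$. By (3) and Lemma A.1, each variable is misclassified with probability at most $k^{-(1+\varepsilon)^2+o(1)}$. Summing over the $k$ variables proves the claim.

(ii) Pass to a subsequence on which $z$ converges in $[-\infty,\infty]$. If the limit is below one, take $j_*=\{1\}$ and $\boldsymbol\Sigma=\boldsymbol I_p$. Lemma C.1(i) with $q=k-1$ shows that some spurious variable is kept, with probability tending to one.

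If the limit is at least one, use Step 1 of Appendix C with $t=0$ and $w=2-\varepsilon$. By (C.2), the prior concentrates on the required class. By (C.3), $\min_\ell Z_N\{T(\ell,\omega)\}\to1-\varepsilon$, so some true variable is dropped, with probability tending to one.

(iii) Take $j_*=\{1\}$, $\delta_1=\delta$ and $\boldsymbol\Sigma=\boldsymbol I_p$. By (3), $T(1,\omega)=O_P((p+\delta)/N)$.

Let $\lambda$ be the largest eigenvalue of $\boldsymbol W_\omega^{-1}$, with unit eigenvector $\boldsymbol v$. The variables $\boldsymbol v'\boldsymbol z_\ell$ $(2\le\ell\le k)$ are independent $N(0,1)$. Thus, with probability tending to one,
$$\max_{\ell\ge2}T(\ell,\omega)\ge\lambda\max_{\ell\ge2}(\boldsymbol v'\boldsymbol z_\ell)^2\ge\lambda\log k .$$

To bound $\lambda$, write the first column of $\boldsymbol W_\omega^{-1}$ as $s^{-1}(1,-\boldsymbol b')'$. Here $s\sim\chi^2(N)$, and $\boldsymbol b$ is the coefficient vector in the regression of the first residual response on the others. Given the corresponding block $\boldsymbol W_{22}$ of $\boldsymbol W_\omega$, we have $\boldsymbol b\sim N_{p-1}(\boldsymbol0,\boldsymbol W_{22}^{-1})$. By (F1), $\|\boldsymbol b\|^2\sim\chi^2(p-1)/\chi^2(N+1)$, which is read as zero if $p=1$. Since
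$$\lambda\ge(\boldsymbol W_\omega^{-2})_{11}/(\boldsymbol W_\omega^{-1})_{11}=(1+\|\boldsymbol b\|^2)/s,$$
we get $1/\lambda=O_P(N^2/p)$. Therefore
$$\frac{T(1,\omega)}{\max_{\ell\ge2}T(\ell,\omega)}=O_P\Big(\frac{(p+\delta)N}{p\log k}\Big)=o_P(1).$$
When this ratio is below one, no threshold selects $\{1\}$. □

## E Proof of Theorem 3.4

(i) The statistics $T_a$ and the parameters $\delta_\ell$ are unchanged when the response vectors are multiplied by a nonsingular lower triangular matrix. We may therefore assume that $\boldsymbol\Sigma=\boldsymbol I_p$.

We use Lemma 3.1. Let $\boldsymbol y_\ell$ be the vector in (2) for $(\ell,j_\ell)$, and let a superscript $(a)$ denote the first $a$ coordinates. By (F4), except with probability $1/k$,
$$\|\boldsymbol y_\ell-E[\boldsymbol y_\ell]\|^2\le\kappa\quad\text{for all }\ell. \tag{E.1}$$
By (F1), $T_a(\ell,j_\ell)=\|\boldsymbol y_\ell^{(a)}\|^2/v_{\ell,a}$, where $v_{\ell,a}\sim\chi^2(n_a)$ and $n_a=N+t_\ell+p-a$.

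*Spurious variables.* These have distinct values of $t_\ell$, and $e/A\le1/4$. By (F4), the probability that $v_{\ell,a}<n_a/A$ for some spurious $\ell$ and some $a$ is at most
$$\sum_{t\ge0}\sum_{h\ge0}(e/A)^{(N+t+h)/2}\le4(e/A)^{N/2}.$$
Outside this event, and on (E.1), every spurious variable satisfies (6).

*True variables.* Fix $\ell\in j_*$, and put $M=N+t_\ell$ and $Q=A\kappa$. Write $\boldsymbol W_{j_\ell}=\boldsymbol L\boldsymbol L'$ with $\boldsymbol L$ lower triangular, and put $\boldsymbol u=\boldsymbol L^{-1}\boldsymbol y_\ell$. Then $T_a=\|\boldsymbol u^{(a)}\|^2$.

Let $b$ be the largest $a\le p$ with $n_a\ge\log k$, or $b=0$ if there is none. Partition $\boldsymbol L$ after $b$ rows and columns, and let $\boldsymbol l_a$ denote its $a$-th column. Since $\boldsymbol y_\ell=\boldsymbol L\boldsymbol u$,
$$\|\boldsymbol y_\ell\|\le\|\boldsymbol y_\ell^{(b)}\|+\|\boldsymbol L_{21}\boldsymbol u^{(b)}\|+\Big\|\sum_{a>b}u_a\boldsymbol l_a\Big\|. \tag{E.2}$$
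We show that (6) forces all three terms to be small.

The first two terms vanish if $b=0$. Otherwise their squares are $T_bv_{\ell,b}$ and $T_b\tilde v_\ell$, where $\tilde v_\ell\sim\chi^2(p-b)$. The latter law follows from (F3), because $\boldsymbol L_{21}$ is standard normal and independent of $\boldsymbol u^{(b)}=\boldsymbol L_{11}^{-1}\boldsymbol y_\ell^{(b)}$.

We have $p-b<n_b$ and $n_b\ge\log k$. By (F4), both $v_{\ell,b}$ and $\tilde v_\ell$ are at most $8n_b$ for all true $\ell$, except with probability $2/k$. Under (6), $T_b\le Q/n_b$, so each of the first two terms is then at most $\sqrt{8Q}$.

For the third term, a union bound over $\ell$ would be too costly, so we use spectral norms. Let $\boldsymbol L_{[i]}$ be the trailing principal submatrix of $\boldsymbol L$ indexed by $\{a:n_a<2^{i+1}M\}$. By (F3), it is the Cholesky factor of a standard Wishart matrix whose dimension and degrees of freedom are below $2^{i+1}M$. By (F4),
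$$\|\boldsymbol L_{[i]}\|\le(2+\sqrt A)\sqrt{2^{i+1}M}\le\sqrt{8A\,2^iM}, \tag{E.3}$$
except with probability $\exp(-A2^iM)$. The matrix $\boldsymbol L$ depends on $\ell$ only through $t_\ell$. Hence (E.3) holds for all $i$ and $\ell$, except with probability
$$\sum_{t\ge0}\sum_{i\ge0}e^{-A2^i(N+t)}\le2e^{-AN}\le(e/A)^{N/2}.$$

Split $\{a>b\}$ into the blocks $I_i=\{a>b:2^iM\le n_a<2^{i+1}M\}$. At most $D$ blocks are nonempty, since $n_a<\log k$ for $a>b$. Condition (6) at the largest index of $I_i$ gives $\sum_{a\in I_i}u_a^2\le Q/(2^iM)$. All nonzero entries of the columns in $I_i$ lie in $\boldsymbol L_{[i]}$. By (E.3), each block therefore contributes at most $\sqrt{8AQ}$ to (E.2).

Thus, outside the exceptional events, a true variable that satisfies (6) would have
$$\sqrt\delta\le\|E[\boldsymbol y_\ell]\|\le\sqrt\kappa+\sqrt{8Q}\,(2+D\sqrt A)\le6AD\sqrt\kappa .$$
This contradicts the assumption on $\delta$. The exceptional probabilities sum to at most $3/k+5(e/A)^{N/2}$.

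(ii) There is a constant $K_1\ge3$ such that every method has risk at least $1/2$ at $\delta_*/2$ whenever $k\ge K_1$, $\min(p,N)\ge K_1\log k$ and $\boldsymbol X$ is orthogonal. Otherwise, counterexamples with $K_1\to\infty$ would contradict Theorem 3.2. Since $\delta_*/2\ge p(N^{-1}\log k)^{1/2}$, this settles the case $N\ge K_1\log k$.

If $N<K_1\log k$, put $\tilde N=\lceil K_1\log k\rceil$ and fix $\tilde N-N$ specified rows of $\boldsymbol\Theta$ at zero. The remaining problem is orthogonal, with $\tilde k=k-(\tilde N-N)$ variables and with $\tilde N$ in place of $N$. For large $k$, we have $\tilde k\ge\max(K_1,\sqrt k)$ and $\tilde N\le2K_1\log k$. The previous case gives risk at least $1/2$ at
$$\delta=p(\tilde N^{-1}\log\tilde k)^{1/2}\ge p/(2\sqrt{K_1}).$$
The risk is non-increasing in $\delta$, so we can take $c_0=1/(2\sqrt{K_1})$ and $K\ge K_1$ sufficiently large. □

## F Proof of Corollary 3.1

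(i) Here $p/\log k\to\infty$. If $N/\log k\to\infty$, then (1) holds and $\delta_*\le\delta_{\rm Z}=o(n)$, so Theorem 3.1 applies. Otherwise $N\le C\log k$ along a subsequence, for some $C\ge1$. On that subsequence, Theorem 3.4(ii) gives risk at least $1/2$ at $\delta=c_0p/\sqrt C$, which is at least $\tau n$ for some $\tau>0$.

(ii) Since $k\le n$, we have $D^2\log k=o(n)$, and hence $D^2\kappa=o(n)$. Choose $A\to\infty$ so slowly that $A^2D^2\kappa=o(n)$, and apply Theorem 3.4(i). □

## G Proof of Lemma A.1

Write $T=u/v$. For fixed real $x$, put
$$\xi=\frac1{\rho_M}\Big[\frac{u-p-d}{p}-\{1+(w+x)\rho_M\}\frac{v-M}{M}\Big].$$
Then $Z_M(T)>w+x$ if and only if $\xi>w+x-d/(p\rho_M)=x+o(1)$.

For $\theta\to0$, since $d=o(p)$,
$$\log E[e^{\theta(u-p-d)}]=-\frac p2\log(1-2\theta)-p\theta+\frac{2d\theta^2}{1-2\theta}=(1+o(1))p\theta^2 .$$
The analogous expansion holds for $v$. Moreover, $\log k/(p\rho_M)$ and $\log k/(M\rho_M)$ are at most $\rho_M/4$, which tends to zero. Hence, for every real $s$,
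$$\frac{\log E[e^{s\xi\log k}]}{\log k}=(1+o(1))\frac{s^2\log k}{\rho_M^2}\Big(\frac1p+\frac1M\Big)\to\frac{s^2}4 .$$
The limit is finite and differentiable everywhere. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $\xi$ satisfies a large deviation principle with speed $\log k$ and rate $\sup_s(sx-s^2/4)=x^2$. Taking $x>0$ and $x<0$ gives the two assertions. □

## H Proof of Lemma C.1

Each $U_i$ and each $V_i$ has law $\mathcal F(M)$, which we denote by $P_M$. By Lemma A.1 and a union bound, all the standardized values lie in $[-x-\gamma,x+\gamma]$ with probability tending to one, for every $\gamma>0$. This settles the case $x=0$.

Let $0<y<x$. We use the sets
$$E_-=\{Z_M<-y\},\qquad E_+=\{Z_M>y\},\qquad E_0=\{y<Z_M\le2\}.$$
Each satisfies $P_M(E)=k^{-y^2+o(1)}$, so $qP_M(E)\to\infty$. By exchangeability and Chebyshev's inequality, some statistic falls in $E$ with probability tending to one, provided that
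$$P(\text{the first two statistics both lie in }E)\le(1+o(1))P_M(E)^2. \tag{H.1}$$

*Changing $M$ by one.* The density of $P_M$ is proportional to $T^{p/2-1}(1+T)^{-(p+M)/2}$. Since $\Gamma(a+1/2)/\Gamma(a)\sim\sqrt a$ as $a\to\infty$,
$$\frac{dP_{M\pm1}}{dP_M}(T)=(1+o(1))\Big(\frac{1+p/M}{1+T}\Big)^{\pm1/2}.$$
This tends to one uniformly on $\{|Z_M|\le2\}$. By Lemma A.1 and (7), the complement of that set has probability $k^{-4+o(1)}$ under all three laws. Therefore, for each of the three sets,
$$P_{M\pm1}(E)=(1+o(1))P_M(E). \tag{H.2}$$

*The maximum in (ii).* Let $\tilde V_1$ be computed like $V_1$, but with $\boldsymbol z_2$ omitted. Then $\tilde V_1\ge V_1$, and $\tilde V_1$ has law $P_{M-1}$. By (C.1), it is a function of the frame of the sample without $\boldsymbol z_2$. In contrast, $V_2$ is a function of $\boldsymbol z_2$ and the Gram matrix of that sample. The two are independent by (F2). Hence
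$$P(V_1,V_2\in E_+)\le P_{M-1}(E_+)P_M(E_+),$$
and (H.2) gives (H.1).

*The minimum in (i).* Put $\tilde U_1=\boldsymbol z_1'(\boldsymbol W+\boldsymbol z_2\boldsymbol z_2')^{-1}\boldsymbol z_1$, which has law $P_{M+1}$. By (C.1),
$$U_1=\tilde U_1(1+U_2\zeta). \tag{H.3}$$
By (F2), the vector $(\boldsymbol W+\boldsymbol z_2\boldsymbol z_2')^{-1/2}\boldsymbol z_2$ is spherically symmetric and independent of $(\boldsymbol W+\boldsymbol z_2\boldsymbol z_2',\boldsymbol z_1)$. Thus $\tilde U_1$, $U_2$ and $\zeta$ are independent, and $\zeta$ is distributed as a squared coordinate of a uniform unit vector in $\mathbb R^p$. Since $U_1\ge\tilde U_1$,
$$P(U_1,U_2\in E_-)\le P_{M+1}(E_-)P_M(E_-),$$
and (H.2) gives (H.1).

*The maximum in (i).* Let $g$ be the density of $\log\tilde U_1$. The derivative
$$(\log g)'(s)=\frac{p-(M+1)e^s}{2(1+e^s)}$$
is decreasing in $s$. At $s_0=\log\{(p/M)(1+2\rho_M)\}$ it equals $-\Lambda$, where $0<\Lambda=O(M\rho_M)=o(M)$. Hence $g(s-h)\le e^{\Lambda h}g(s)$ for all $s\le s_0$ and $h\ge0$.

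If $U_2\in E_0$, then $\log(1+U_2\zeta)\le2p\zeta/M$ for large $k$. By (H.3), on this event,
$$P(U_1\in E_0\mid U_2)\le E[e^{2\Lambda p\zeta/M}]\,P_{M+1}(E_0).$$
The product of $\zeta$ and an independent $\chi^2(p)$ variable is $\chi^2(1)$. Jensen's inequality therefore bounds the expectation by $(1-4\Lambda/M)^{-1/2}$, which tends to one. Now (H.2) gives (H.1).

Letting $y\uparrow x$ completes the proof. □

## References

[1] Bai, Z., Choi, K. P., Fujikoshi, Y. & Hu, J. (2026). KOO approach for scalable variable selection problem in large-dimensional regression. *Statist. Sinica*, **36**, 783–803.

[2] Bai, Z., Fujikoshi, Y. & Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

[3] Butucea, C., Mammen, E., Ndaoud, M. & Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*, **51**, 312–333.

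[4] Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces, Vol. 1*, 317–366, North-Holland, Amsterdam.

[5] Dembo, A. & Zeitouni, O. (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer, New York.

[6] James, W. & Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, **1**, 361–379.

[7] Laurent, B. & Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**, 1302–1338.

[8] Maruyama, Y. & George, E. I. (2011). Fully Bayes factors with a generalized $g$-prior. *Ann. Statist.*, **39**, 2740–2765.

[9] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

[10] Nishii, R., Bai, Z. D. & Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

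[11] Oda, R. (2020). Consistent variable selection criteria in multivariate linear regression even when dimension exceeds sample size. *Hiroshima Math. J.*, **50**, 339–374.

[12] Oda, R. & Yanagihara, H. (2019). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. Technical Report 19-01, Hiroshima University. Revised version: *Electron. J. Statist.*, **14** (2020), 1386–1412.

[13] Roy, J. (1958). Step-down procedure in multivariate analysis. *Ann. Math. Statist.*, **29**, 1177–1187.

[14] Sakurai, T., Yamada, T. & Fujikoshi, Y. (2025). A modified KOO method for selection of variables in large-dimensional regression and estimation of its selection probability. Technical Report 25-01, Hiroshima University.

[15] Tian, J. & Ramdas, A. (2021). Online control of the familywise error rate. *Stat. Methods Med. Res.*, **30**, 976–993.

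[16] Uhlig, H. (1994). On singular Wishart and singular multivariate beta distributions. *Ann. Statist.*, **22**, 395–405.

[17] Zhao, L. C., Krishnaiah, P. R. & Bai, Z. D. (1986). On detection of the number of signals in presence of white noise. *J. Multivariate Anal.*, **20**, 1–25.
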